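\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{A criterion for rapid mixing of evenly spread moves on typical fibers and its application to testing the beta model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Metropolis chain for an exact conditional test, started at data drawn from the model. The matrix of the sufficient statistic is arbitrary. We assume that the cell counts are independent and bounded, with no value too improbable, and that the moves are square-free, of bounded size and evenly spread over the cells. We prove that the chain mixes in polynomial time if and only if two random points of the fiber typically differ by a sum of polynomially many moves, where the partial sums are free to violate the cell bounds. As an application we consider the beta model with bounded parameters on a random underlying graph with $n$ vertices and average degree $n^{\gamma}$. The square-free Graver moves with at most $2\ell$ edges mix in polynomial time on typical fibers if $\gamma>1/(2\ell-1)$, and do not mix at all if $0<\gamma<1/(2\ell-1)$.
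\end{abstract}

\section{Introduction}

The beta model is the exponential family of random graphs whose sufficient statistic is the degree sequence \cite{CDS}. In applications only some pairs of vertices can be joined, as when each examinee in a Rasch model sees a few of the items. These pairs form the underlying graph $G$, and the remaining pairs are structural zeros. A conditional test of the model compares the data with random graphs from their fiber, that is, with graphs on $G$ having the same degrees. Following Diaconis and Sturmfels \cite{DS}, one generates such graphs by a Metropolis chain that adds random moves.

Ogawa, Hara and Takemura \cite{OHT} constructed such a chain for every $G$. They characterized the Graver basis of $G$ and gave a method of drawing its elements at random. They needed the Graver basis because of the bounds on the cells: in one of their examples the $4$-cycles generate all moves, but do not connect the simple graphs of a fiber. Their work leaves two questions. Which of the Graver moves does a given underlying graph require for the data that one actually meets? And does the chain converge in polynomial time?

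Work on the first question has mostly concerned connectivity. Moves connecting every fiber can be arbitrarily complicated already for three-way tables \cite{DO}. Rapallo and Yoshida \cite{RY} studied smaller sets of moves for bounded tables, and Hara, Aoki and Takemura \cite{HAT} proposed chains built from a lattice basis. See \cite{ADP} for a survey and \cite{KL} for recent related work on reconfiguration and counting. On the second question, the chain of $4$-cycles, or switch chain, is now known to mix rapidly on every fiber of simple graphs when $G$ is complete bipartite \cite{FQW} or complete \cite{OAI}. For perfect matchings there are results when $G$ is monotone \cite{DJM} or has large minimum degree \cite{KLD}. Each of these proofs uses the special structure of $G$. Samplers obtained by reduction to the permanent \cite{JSV} work for every bipartite $G$, but they leave the fiber and do not tell us whether a given set of moves is adequate.

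In this paper we give one criterion for both questions. It applies to an arbitrary matrix, and hence to any pattern of structural zeros in a graph or a multiway table. We assume that the cell counts are bounded with no value too improbable, and that the moves are square-free and of bounded size. We also assume that, within some subfamily, all cells lie in comparably many moves while two cells share polynomially fewer. Theorem \ref{thm:main} says that for data drawn from the model the only obstruction to polynomial mixing is then the obvious one. Namely, the chain must have time to write down the difference of two random points of the fiber as a sum of its moves. This is a property of a lattice with a set of generators. The sum need not be conformal, no path inside the fiber has to be found, and no congestion has to be estimated.

We then determine which Graver moves are needed when the structural zeros are random and the parameters are bounded (Theorem \ref{thm:random}). In particular the switch chain mixes in polynomial time on typical fibers when the average degree of $G$ is $n^\gamma$ with $\gamma>1/3$, and fails when $0<\gamma<1/3$. Both theorems average over data from the model, and the exponents of our polynomials are not explicit.

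Several ideas in the proofs come from elsewhere. The use of entropy to find a time at which a chain is locally stationary is taken from \cite{LMRRW}. Revealing one coordinate at a time is the martingale method of Lu and Yau \cite{LY}. Parking a unit of a cell in a spare move is a simple form of the absorption used for designs \cite{Kee}. The union bound in Section \ref{sec:random} is in the spirit of work on the homology of random complexes \cite{DHK,HKP}.

Section \ref{sec:model} describes the model and the chain. Section \ref{sec:main} states and proves the criterion, with two lemmas deferred to the Appendix. Section \ref{sec:random} treats random underlying graphs, and Section \ref{sec:remarks} lists what remains open.

\section{The beta model and the Metropolis chain}
\label{sec:model}

Let $E$ be a set of $m$ cells and let $\Omega=\prod_{e\in E}\{0,\dots,n_e\}$, where $n_e\ge1$. Let $\mu=\prod_e\mu_e$ be a product distribution with support $\Omega$, and let $A$ be an integer matrix with columns indexed by $E$. The \emph{fiber} of $x$ is $\{y\in\Omega: Ay=Ax\}$. We write $\pi_x$ for $\mu$ conditioned on this fiber.

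In the beta model $E$ is the edge set of $G$, $A$ is its incidence matrix, and $\mu_{ij}$ is binomial with $n_{ij}$ trials and log-odds $\beta_i+\beta_j$. Then $Ax$ is the degree sequence and $\pi_x$ does not involve $\beta$.

A \emph{move} is an integer vector $z$ with $Az=0$. It is \emph{square-free} if its entries lie in $\{0,\pm1\}$. A sum of moves is \emph{conformal} if no signs cancel in it. The \emph{Graver basis} consists of the nonzero moves having no nontrivial conformal decomposition, and every move is a conformal sum of its elements. For a graph these elements are the primitive closed walks with alternating signs \cite{OHT}. They include all even cycles.

Let $\cB=-\cB$ be a finite set of moves. From $x$ the chain picks $z\in\cB$ uniformly and goes to $x+z$ with probability $\frac12\min\{1,\mu(x+z)/\mu(x)\}$, where $\mu=0$ outside $\Omega$. Otherwise it stays at $x$. Its transition matrix $P$ is reversible for $\mu$. We measure convergence by the nonincreasing function
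\[
 \delta(t)=\sum_x\mu(x)\,\|P^t(x,\cdot)-\pi_x\|_{\mathrm{TV}} .
\]
It bounds the mean absolute bias of the simulated conditional $p$-value for every test statistic.

For $w\in\Z^E$, the \emph{word length} $|w|_\cB$ is the least $k$ such that $w$ is a sum of $k$ elements of $\cB$. It is infinite if there is no such sum. Put
\[
 \rho(t)=\Pr(|y-x|_\cB>t),\qquad x\sim\mu,\quad y\sim\pi_x .
\]

\section{Rapid mixing on typical fibers}
\label{sec:main}

\subsection{Preliminaries}

We write $\one_e$ for a unit vector. The norm $\|\cdot\|_2$ is the Euclidean or $L^2$ norm, and $\|\cdot\|$ is the norm of $\ell^1(\Omega)$. A \emph{vector function} takes values in the unit ball of $\ell^1(\Omega)$, and a \emph{test function} in the unit ball of $\ell^\infty(\Omega)$. Conditional expectations are set to zero on events of probability zero. If $H$ is a function of $Y$, then
\begin{equation}\label{eq:proj}
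 \Ex\|F-\Ex[F\mid Y]\|\le 2\,\Ex\|F-H\| .
\end{equation}

A real function $f$ of independent variables $X_i$ has the orthogonal Hoeffding decomposition $f=\sum_U f_U$. Here $f_U$ depends only on $(X_i)_{i\in U}$ and has mean zero in each of these variables. We put $f^{\le j}=\sum_{|U|\le j}f_U$, and say that $f$ has degree at most $j$ if $f=f^{\le j}$.

The proofs consider sequences of instances with $m\to\infty$. A quantity is \emph{polynomial} if it is at most $m^{O(1)}$. It is \emph{negligible}, written $\approx0$, if it is $O(m^{-K})$ for every fixed $K$. A statement proved for all sequences holds uniformly over any family that satisfies its hypotheses uniformly, as one sees by taking the worst member for each $m$. Hence we may add polynomially many of our negligible terms.

\subsection{Characterization of rapidly mixing sets of moves}

Fix an integer $b\ge2$ and $c\in(0,1]$, and put $\kappa=m^{c/(250b^2)}$.

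\begin{condition}\label{cond:main}
(i) For every cell, $n_e\le b$ and $\mu_e(j)\ge1/\kappa$ for $0\le j\le n_e$.
(ii) Every move of $\cB$ is square-free, and its support has between $2$ and $b$ cells.
(iii) There are $\cB_0\subseteq\cB$ and $D>0$ such that every cell lies in between $D$ and $\kappa D$ moves of $\cB_0$, and any two cells lie together in at most $Dm^{-c}$ of them.
\end{condition}

Part (iii) is what we mean by evenly spread.

\begin{theorem}\label{thm:main}
We always have $\rho(t)\le\delta(t)$. Conversely, for all $a,K>0$ there is an integer $C=C(a,b,c,K)$ such that, if Condition \ref{cond:main} holds and $m\ge C$, then
\[
 \delta(m^C)\le\rho(m^a)+m^{-K}.
\]
Thus, along a sequence of instances with $m\to\infty$ satisfying Condition \ref{cond:main} for fixed $b,c$, we have $\delta(t)\to0$ for some polynomial $t$ if and only if $\rho(t)\to0$ for some polynomial $t$.
\end{theorem}

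Two points of a fiber differ by a conformal sum of at most $bm$ Graver elements. This gives the following sufficient condition.

\begin{corollary}\label{cor:graver}
Under Condition \ref{cond:main}, suppose that every element of the Graver basis is a sum of at most $m^a$ moves of $\cB$. Then for every $K$ there is $C=C(a,b,c,K)$ such that $\delta(m^C)\le m^{-K}$ when $m\ge C$.
\end{corollary}

\begin{remark}\rm
The upper bound holds, with the same proof, for any symmetric proposal on moves that gives each element of $\cB$ probability at least $m^{-a}$. In particular longer Graver moves may be proposed as well, as in \cite{OHT}.
\end{remark}

\begin{remark}\rm
Part (iii) cannot be omitted. Take many disjoint copies of the graph in Figure 1 of \cite{OHT}, with $\mu$ uniform on $\{0,1\}^E$ and $\cB$ the $4$-cycles. Then $\rho(t)=0$ for some $t=O(m)$. But with high probability a positive proportion of the copies fall in a disconnected fiber, so $\inf_t\delta(t)\to1$.
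\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

After $t$ steps the chain is within word length $t$ of its starting point, so $\rho(t)\le\delta(t)$. Suppose that the converse fails for some $a,K$. Then there is a sequence of instances with $m\to\infty$, and there are times $t$ growing faster than every power of $m$, such that $\delta(t)>\rho(m^a)+m^{-K}$. We work along this sequence.

The plan is as follows. We find a time at which $P^{t'}(x,\cdot)$ hardly changes when $x$ is altered by a short word. We then gather the cells into a smaller number of coordinates with large variance, called the charge. Proposition \ref{prop:charge} shows that $P^{t'}(x,\cdot)$ is nearly a function of the charge, and Proposition \ref{prop:coset} lets us pass from short words to long ones.

A \emph{pod} at a cell $e$ is a move of $\cB_0$ through $e$, with its sign chosen so that its entry at $e$ is $1$. The other cells of its support form its \emph{tail}.

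\begin{lemma}\label{lem:local}
There is $t'\le t$ such that $F(x)=P^{t'}(x,\cdot)$ satisfies
\[
 \Ex\big[1\{x+w\in\Omega\}\,\|F(x+w)-F(x)\|\big]\approx0
\]
for all $w$ of bounded word length.
\end{lemma}

\begin{proof}
Run the chain $(x_s)$ from $x_0\sim\mu$. By reversibility, $F_s(x)=P^s(x,\cdot)$ is the law of $x_0$ given $x_s=x$. Mutual information satisfies
\[
 I(x_0;x_s)-I(x_0;x_{s+1})=\Ex\,\mathrm{KL}\big(F_s(x_s)\,\|\,F_{s+1}(x_{s+1})\big).
\]
These differences sum to at most $m\log(b+1)$. By Pinsker's inequality there is $s<t$ with $\Ex\|F_s(x_s)-F_{s+1}(x_{s+1})\|\approx0$. The chain stays put with probability at least $1/2$, so also $\Ex\|F_s(x)-F_{s+1}(x)\|\approx0$. Hence $\Ex\|F_s(x_s)-F_s(x_{s+1})\|\approx0$. Every feasible transition has probability at least $m^{-O(1)}$. With $t'=s$ this proves the claim for $w\in\cB$.

By a greedy choice, every cell has at least $m^c/b$ pods with disjoint tails. Call a pod, or its negative, \emph{ready} if its part on the tail can be added to $x$. For disjoint tails these events are independent, and each has probability at least $\kappa^{-b}$. So outside an event of negligible probability every cell has, for each sign, at least $m^{c/2}$ ready pods with disjoint tails.

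For such an $x$, let $w=z_1+\dots+z_k$ with $z_j\in\cB$, $k$ bounded and $x+w\in\Omega$. We construct a path from $x$ to $x+w$ in three stages. Each pod used is ready, and its tail avoids the supports of the $z_j$ and all earlier tails.
\begin{enumerate}
\item Change each $x_e$ to $x_e+w_e$, one unit at a time, by signed pods at $e$.
\item For each $j$, apply $z_j$ together with one signed pod at each of its cells that cancels its effect on that cell. Apply the pod after $z_j$ if the cell has room for $z_j$, and before $z_j$ otherwise. This is feasible because $n_e\ge1$.
\item The signed number of pods used at $e$ is now $w_e-\sum_j(z_j)_e=0$. Undo them in pairs of opposite signs, each pair in a feasible order.
\end{enumerate}
The path has bounded length. Its states differ from $x$ in boundedly many cells. There are polynomially many such modifications, and each changes $\mu$ by at most a polynomial factor. So the claim follows from the case $w\in\cB$.
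\end{proof}

Put $p=m^{-c/(4b)}$, $N=\lfloor 1/(32b^2\kappa^2p)\rfloor$ and $\lambda=N^{1/21}$. By the choice of $\kappa$, we have $\kappa^{b+3}\le\lambda$ for large $m$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:roots}
For large $m$ there is a set $R\subseteq E$, whose elements we call roots, with the following properties.
\begin{enumerate}
\item[(i)] Each $e\notin R$ has a pod $z^e$ whose tail lies in $R$. Each root lies in at most $8b\kappa/p$ of these tails.
\item[(ii)] One can choose $N$ pods at each root so that all the chosen tails avoid $R$ and are pairwise disjoint.
\end{enumerate}
\end{lemma}

Define a linear map $W:\Z^E\to\Z^R\subseteq\Z^E$ by $W\one_r=\one_r$ for $r\in R$ and $W\one_e=\one_e-z^e$ for $e\notin R$. Partition $E$ into \emph{sites}, which are the tails chosen in (ii) and the remaining single cells. The state $X_i$ of a site $i$ is the restriction of $x$ to it.

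Let $i$ be the tail of a chosen pod $z$ at $r$. It has two states with entries in $\{0,1\}$, named $+$ and $-$, whose difference is $\one_r-z$. We say that $r$ \emph{owns} $i$. The \emph{charge} of a state $s$ of any site is $q_i(s)=Ws$, except that for a site owned by $r$ we put $q_i(+)=q_i(-)+\one_r$. In all cases
\begin{equation}\label{eq:charge}
 |s-q_i(s)|_\cB=O(1).
\end{equation}
The total charge is $Q=\sum_iq_i(X_i)$. The sites satisfy the following condition, and we call any system that does so a \emph{charge system}.

\begin{condition}\label{cond:charge}
There are polynomially many independent sites, and there is a constant $B\ge1$ such that the following hold.
(i) A site has at most $B$ states, each of probability at least $1/\lambda$.
(ii) The charges of site $i$ have $\ell^1$-norm at most $B$ and are supported in a set $R_i$ of at most $B$ roots. Each root lies in $O(\lambda^{22})$ of the sets $R_i$.
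(iii) Each root $r$ owns at least a constant times $\lambda^{20}$ sites, each having states $\pm$ with $q_i(+)-q_i(-)=\one_r$. No site has two owners.
\end{condition}

A real or vector function $g$ on a charge system is \emph{almost invariant} if
\begin{equation}\label{eq:defect}
 \sum_{U,s,s'}\Ex\|g(s,X_{U^c})-g(s',X_{U^c})\|\approx0 .
\end{equation}
The sum is over sets $U$ of at most $2B+1$ sites and pairs $s,s'$ of states of $U$ with the same total charge. By \eqref{eq:charge} and Lemma \ref{lem:local}, $F$ is almost invariant.

We next represent a shift of the charge by a function of bounded degree. Fix an integer $J$, a root $r$ and a sign $\sigma$. Take $J$ disjoint groups of sites owned by $r$, each of size at least a constant times $\lambda^{20}$. Let $u_j$ be the average of $1\{X_i=\sigma\}/\Pr(X_i=\sigma)$ over the $j$th group, and define $\bar u_j$ in the same way with $-\sigma$. Both have mean $1$ and variance $O(\lambda^{-19})$. We call
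\[
 L=\sum_{j=1}^Ju_j\prod_{l<j}(1-\bar u_l)
\]
a \emph{shift factor} for $\sigma\one_r$. It has degree at most $J$ and mean $1$, and $\|L-1\|_2=O(\lambda^{-9})$.

\begin{lemma}\label{lem:shift}
Let $w=\sum_{a=1}^k\sigma_a\one_{r_a}$ with $k$ bounded. Let $L_w$ be a product of shift factors for these $k$ terms, built on disjoint groups. Then the following hold up to errors $O(\lambda^{-9J})$.
\begin{enumerate}
\item[(a)] $\Ex\,h(Q+w)=\Ex[L_wh(Q)]$ for every bounded $h$ on $\Z^R$.
\item[(b)] Let $g$ be bounded and almost invariant, and let $k\le2B$. If $w=0$, then $\Ex g=\Ex[L_wg]$. If $w=q_i(s')-q_i(s)$ for a site $i$ outside the groups, then $\Ex[g\mid X_i=s']=\Ex[L_wg\mid X_i=s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing every $u_j$ by $\bar u_j$ turns a shift factor into $1-\prod_{j\le J}(1-\bar u_j)$. Let $\bar L_w$ be the product of these. By independence, $\|\bar L_w-1\|_2=O(\lambda^{-9J})$. So we may insert $\bar L_w$ in each left-hand side.

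Expand $\bar L_w$ by choosing in the $a$th factor an index $j$ and a site $i_a$ of the $j$th group. The corresponding term fixes $X_{i_a}=-\sigma_a$ for all $a$. It carries a polynomially bounded weight that does not involve these sites. The matching term of $L_w$ has the same weight and fixes $X_{i_a}=\sigma_a$ instead, which adds $w$ to the charge. In (a) the two terms are therefore equal. In (b) they compare states of equal charge, so they differ negligibly by \eqref{eq:defect}.
\end{proof}

Let $\cZ\subseteq\Z^R$ be a set of vectors of bounded $\ell^1$-norm. We call it \emph{well conditioned} if, for all numbers $\alpha_z\in[-1,1]$, there is a real vector $v$ of polynomial norm with $\langle v,z\rangle=\alpha_z$ for every $z\in\cZ$. The following lemma is the main step. Its proof is in the Appendix.

\begin{lemma}\label{lem:key}
In a charge system, let $Y$ be the class of $Q$ modulo the lattice generated by $\cZ$. Let $f$ be a bounded real function with $\Ex[f\mid Y]=0$. Assume one of the following.
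\begin{enumerate}
\item[(I)] $\cZ$ is empty and $f$ is almost invariant.
\item[(II)] $\cZ$ is well conditioned, and $f=h(Q)$ for a bounded $h$ on $\Z^R$ with $\Ex|h(Q+z)-h(Q)|\approx0$ for all $z\in\cZ$.
\end{enumerate}
Then $\|f^{\le j}\|_2\approx0$ for every fixed $j$.
\end{lemma}

\begin{proposition}\label{prop:charge}
The function $F$ of Lemma \ref{lem:local} satisfies $\Ex\|F-\Ex[F\mid Q]\|\approx0$.
\end{proposition}

\begin{proof}
Number the sites. Let $\bar X_i$ be $X_i$ with the states $+$ and $-$ identified when $i$ is owned. Put $F_k=\Ex[F\mid Q,\bar X_1,\dots,\bar X_k]$. We first show that $\Ex\|F_k-F_{k-1}\|\approx0$.

Condition on $\bar X_1,\dots,\bar X_{k-1}$. The sites remain independent. An owned site is in a state $\pm$ with probability at least $2/\lambda$. Hence, outside an event of negligible probability, each root keeps at least $N/\lambda=\lambda^{20}$ sites at which both signs are possible. By Markov's inequality we may also assume that the conditional version of \eqref{eq:defect} is negligible. So we again have a charge system on which $F$ is almost invariant, and we work in it.

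Fix a state $s$ of site $k$ and let $\Phi_s(Q)=\Ex[F\mid Q,X_k=s]$. For a test function $\zeta$, the function $g=\langle\zeta(Q),F-\Phi_s(Q)\rangle$ is almost invariant. For any other state $s'$, Lemma \ref{lem:shift}(b) gives
\[
 \Ex[g\mid X_k=s']=\Ex[L_wg\mid X_k=s]+O(\lambda^{-9J}),\qquad w=q_k(s')-q_k(s).
\]
In the system with $X_k=s$ we have $\Ex[g\mid Q]=0$. Since $L_w$ has bounded degree, the expectation on the right is negligible by Lemma \ref{lem:key}(I). As $J$ and $\zeta$ are arbitrary,
\[
 \Ex\big[\|\Phi_{s'}(Q)-\Phi_s(Q)\|\bigm|X_k=s'\big]\approx0 .
\]
Thus $\Ex[F\mid Q,X_k]$ is negligibly far from a function of $Q$. The same holds for $F_k$, and \eqref{eq:proj} gives the claim.

It remains to reveal the signs, again one at a time. Given $Q$ and all the $\bar X_i$, the signs belonging to different roots are independent. Those of one root are independent Bernoulli variables conditioned on their sum, and this remains so when some of them are revealed. By Efron's theorem \cite{Efr}, such conditional laws increase stochastically with the sum. Hence the two laws given the two values of the next sign can be coupled so that they differ by one exchange of a $+$ and a $-$. An exchange preserves the charge. So the mean norm of each martingale increment is at most a constant times \eqref{eq:defect}. Adding all the increments completes the proof.
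\end{proof}

\begin{proposition}\label{prop:coset}
In a charge system, let $\cZ$ be well conditioned and let $Y$ be as in Lemma \ref{lem:key}. Let $H$ be a vector function on $\Z^R$ with $\Ex\|H(Q+z)-H(Q)\|\approx0$ for all $z\in\cZ$. Then $\Ex\|H(Q)-\Ex[H(Q)\mid Y]\|\approx0$.
\end{proposition}

\begin{proof}
List $\cZ$ as $z_1,z_2,\dots$. These vectors are linearly independent, so there are polynomially many. Let $Y_k$ be the class of $Q$ modulo $z_1,\dots,z_k$. Fix $k$, and write $z=z_k$ and $\Phi(Y_{k-1})=\Ex[H(Q)\mid Y_{k-1}]$. By \eqref{eq:proj} and summation over $k$, it suffices to show that $\Phi(Y_{k-1})$ is negligibly far from a function of $Y_k$.

For a test function $\zeta$, the hypothesis and Lemma \ref{lem:shift}(a) give, up to $O(\lambda^{-9J})$,
\begin{align*}
 \Ex\langle\zeta(Y_{k-1}),\Phi(Y_{k-1})-\Phi(Y_{k-1}+z)\rangle
 &=\Ex\langle\zeta(Y_{k-1}),H(Q+z)-\Phi(Y_{k-1}+z)\rangle\\
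 &=\Ex\big[L_z\langle\zeta(Y_{k-1}-z),H(Q)-\Phi(Y_{k-1})\rangle\big].
\end{align*}
The last expression is negligible by Lemma \ref{lem:key}(II) for $\{z_1,\dots,z_{k-1}\}$. Therefore
\begin{equation}\label{eq:step}
 \Ex\|\Phi(Y_{k-1}+z)-\Phi(Y_{k-1})\|\approx0 .
\end{equation}

Given $Y_k$, we can write $Y_{k-1}=y_0+jz$ with $j\in\Z$. Choose $y_0=y_0(Y_k)$ so that $0$ is a conditional median of $j$. We must exclude that $\Phi$ varies across a bottleneck on this line. Let $V(j)$ be the sum of the norms of the increments of $\Phi$ between $y_0$ and $y_0+jz$, and put
\[
 M(y_0+jz)=\operatorname{sgn}(j)\min\{2,V(j)\}.
\]
On classes modulo $z_1,\dots,z_k$ of probability zero put $M=0$. Then $M$ is nondecreasing in $j$, it has conditional median $0$, and $\|\Phi-\Phi(y_0)\|\le|M|$. Its increments are at most those of $\Phi$. By \eqref{eq:step}, the function $f=M-\Ex[M\mid Y_k]$ satisfies (II) for $\{z_1,\dots,z_k\}$.

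Choose $v$ of polynomial norm, orthogonal to $z_1,\dots,z_{k-1}$, with $\langle v,z\rangle=1$. The function $\langle v,Q\rangle$ has degree one, and it equals $j$ plus a function of $Y_k$. Let $(M',j')$ be a conditionally independent copy of $(M,j)$ given $Y_k$. Then
\[
 \Ex[f\langle v,Q\rangle]=\tfrac12\Ex[(M-M')(j-j')]\ge\tfrac12\Ex|M-M'|\ge\tfrac12\Ex|M| .
\]
The left side is negligible by Lemma \ref{lem:key}. Hence $\Ex\|\Phi-\Phi(y_0)\|\approx0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Let $H(Q)=\Ex[F\mid Q]$. For $z\in\cB$, the vector $Wz$ has bounded norm and bounded word length. Outside an event of negligible probability, we can add $Wz$ to the charge by changing the signs of boundedly many owned sites. By \eqref{eq:charge} this change of $x$ has bounded word length. Lemma \ref{lem:local} and Proposition \ref{prop:charge}, summed over the polynomially many such changes, give
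\[
 \Ex\|H(Q+Wz)-H(Q)\|\approx0 .
\]

The vectors $Wz$ need not be well conditioned, so we enlarge the system. Let $T=2^k$ be the least power of two exceeding $m^{a+K+2}$. For each $z\in\cB$ add new roots $(z,0),\dots,(z,k-1)$. Each new root owns $\lceil\lambda^{20}\rceil$ new sites, which are fair coins adding $0$ or $1$ to its coordinate. Let $\cZ$ consist of the vectors
\[
 \one_{(z,0)}-Wz,\qquad \one_{(z,j)}-2\cdot\one_{(z,j-1)}\quad(1\le j<k),\qquad z\in\cB .
\]
This set is well conditioned: solving successively for the new coordinates gives a solution with entries at most $T$. Extend $H$ by ignoring the new coordinates. Then Proposition \ref{prop:coset} applies.

Modulo $\cZ$, the enlarged charge equals $Q+\Xi$, where $\Xi=\sum_z\alpha_zWz$. The $\alpha_z$ are independent of each other and of $x$. Each is a sum of independent uniform variables on $\{0,\dots,T-1\}$. So there is a vector function $\Psi$ with $\Ex\|F(x)-\Psi(Q+\Xi)\|\approx0$. Put $\bar F(x)=\Ex_\Xi\Psi(Q(x)+\Xi)$. Then $\Ex\|F-\bar F\|\approx0$.

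Suppose that $|y-x|_\cB\le m^a$. By \eqref{eq:charge}, $Q(y)-Q(x)$ has word length at most $m^a+O(m)$. It is fixed by $W$, so it is a sum of that many vectors $Wz$. Adding one such vector changes the law of $\Xi$ by at most $1/T$ in total variation. Hence $\|\bar F(x)-\bar F(y)\|=O(m^{-K-1})$.

Finally let $x\sim\mu$ and $y\sim\pi_x$. Then $y\sim\mu$ and $\Ex[F(y)\mid x]=\pi_x$. Consequently
\[
 \delta(t)\le\delta(t')\le\tfrac12\Ex\|F(x)-F(y)\|\le\rho(m^a)+O(m^{-K-1}),
\]
which contradicts the choice of the sequence.
\end{proof}

\section{The beta model on a random underlying graph}
\label{sec:random}

Fix integers $\ell\ge2$ and $b_0\ge1$, and fix $\gamma\in(0,1]$. Let $G$ be the random graph on $n$ vertices in which each pair is an edge independently with probability $n^{\gamma-1}$. Let $\cB$ be the set of square-free elements of its Graver basis with at most $2\ell$ edges.

\begin{theorem}\label{thm:random}
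Each of the following holds with probability tending to one over $G$, simultaneously for all beta models on $G$ with $1\le n_{ij}\le b_0$ and $|\beta_i|\le b_0$.
\begin{enumerate}
\item[(i)] If $\gamma>1/(2\ell-1)$ and $K$ is fixed, then $\delta(n^C)\le n^{-K}$ for a constant $C=C(\ell,\gamma,b_0,K)$. This remains true if only the cycles of length $2\ell$ are used.
\item[(ii)] If $\gamma<1/(2\ell-1)$, then $\inf_t\delta(t)\ge1-o(1)$.
\end{enumerate}
\end{theorem}

We use Janson's inequality \cite[Theorem 2.14]{JLR}. Consider a family of edge sets in a graph with independent edges. Let $\nu$ be the expected number of its members that are present. Let $\bar\Delta$ be the expected number of ordered pairs of present members sharing an edge, equal pairs included. Then no member is present with probability at most $\exp(-\nu^2/2\bar\Delta)$.

Let the edge probability be $d/n$ with $d\ge1$. Grouping the pairs by their common subgraph gives the following two bounds, where $c_1>0$ depends only on the lengths and on the proportion.
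\begin{enumerate}
\item[(J1)] Suppose $d^{2\ell-1}\ge n$. A family containing a fixed positive proportion of all $2\ell$-cycles is missed with probability at most $\exp(-c_1nd)$.
\item[(J2)] Let $S,S'$ be disjoint sets of $s=o(n)$ vertices each. Consider the paths of length $k$ from $S$ to $S'$ with interior outside $S\cup S'$. A family containing a fixed positive proportion of them is missed with probability at most $\exp(-c_1\min\{s^2d^k/n,\,sd\})$.
\end{enumerate}
Indeed, a proper common subgraph is a union of paths. In (J1) each of them saves a factor of order at least $nd$ in $\bar\Delta/\nu^2$. In (J2) each has at most one end in $S\cup S'$ and saves a factor of order at least $sd$. Equal pairs contribute $1/\nu$.

\begin{lemma}\label{lem:words}
If $\gamma>1/(2\ell-1)$, then with probability tending to one every move $w$ of $G$ is a sum of $n^{O(1)}\sum_e|w_e|$ alternating $2\ell$-cycles of $G$.
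\end{lemma}

\begin{proof}
Write $w\equiv w'$ if $w-w'$ is a sum of $n^{O(1)}$ such cycles. Choose $1/(2\ell-1)<\gamma_1<\gamma_2<\gamma$ and put $d_1=n^{\gamma_1}$ and $d=n^{\gamma_2}$. We may assume that $G$ contains independent random graphs $G_1,\dots,G_6$, the first with edge probability $d_1/n$ and the others with edge probability $d/n$. We expose them in order. Each assertion below holds with probability tending to one.

By (J2) with $s=1$, any two vertices $u,v$ are joined by a path of length $2\ell-1$ in $G_1$. Choose one, and let $\phi(uv)$ be the alternating sum of its edges, beginning and ending with a plus sign. Extend $\phi$ linearly to vectors on the edges of $K_n$. For $uv\in G$ we have $\phi(uv)\equiv\one_{uv}$. Hence $\phi(z)\equiv0$ for every $2\ell$-cycle $z$ of $G$.

Take a maximal family $\mathcal S$ of $2\ell$-cycles of $G_2$ whose images under $\phi$ have distinct subset sums. The image of every $2\ell$-cycle of $G_2$ is then a combination of $\phi(\mathcal S)$ with coefficients $0,\pm1$. Since
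\[
 2^{|\mathcal S|}\le(4\ell|\mathcal S|+1)^{|E(G_1)|},
\]
we have $|\mathcal S|=O(nd_1\log n)$. There are $\exp(O(nd_1\log^2n))$ families of that size in $K_n$. For each of them consider the $2\ell$-cycles of $K_n$ whose images are not such combinations. If their proportion is at least $\theta=10^{-3}$, then by (J1) the graph $G_2$ misses all of them with probability at most $\exp(-c_1nd)$. A union bound shows that $\phi(z)\equiv0$ for all but a proportion $\theta$ of the $2\ell$-cycles of $K_n$. A uniform $4$-cycle is the difference of two uniform $2\ell$-cycles that differ in one vertex. So $\phi(z)\equiv0$ for all but a proportion $2\theta$ of the $4$-cycles.

Add the $4$-cycles $(u,v,o,o')$ and $(u,o',o'',o)$, and average over the three vertices $o,o',o''$. For some choice of them, all but a proportion $5\theta$ of the pairs $uv$ satisfy
\[
 \phi(uv)\equiv\tau_u+\tau_v+\tau,\qquad
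 \tau_u=\phi(uo),\quad \tau=\phi(o'o'')-\phi(oo')-\phi(oo'').
\]
Let $\Gamma$ be the graph of these pairs, leaving out those that meet $o,o',o''$. Delete the vertices with more than $n/20$ non-neighbors in $\Gamma$. This leaves a set $V^*$ of at least $0.9n$ vertices, on which $\Gamma$ has minimum degree at least $0.8n$.

Call an edge $uv$ of $G$ \emph{good} if $\one_{uv}\equiv\tau_u+\tau_v+\tau$. Edges of $G$ in $\Gamma[V^*]$ are good. If all edges but one of a $2\ell$-cycle of $G$ are good, then so is the last. By (J2), any two vertices of $V^*$ are joined by a path of length $2\ell-1$ in $G_3\cap\Gamma[V^*]$. So all edges of $G[V^*]$ are good.

For each vertex $v$, let $N_v$ be the set of its $G_4$-neighbors in $V^*$. It has size $\Theta(d)$. Suppose $v\notin V^*$. Link two elements of $N_v$ if they are joined by a path of length $2\ell-2$ in $G_5[V^*]$. By (J2), two given disjoint subsets of size at least $|N_v|/3$ have no link with probability $e^{-d\,n^{\Omega(1)}}$. There are only $e^{O(d)}$ pairs of subsets. Hence the links have a connected component $N_v'$ of size at least $|N_v|/3$. For linked $u,u'$ we have $\one_{vu}-\tau_u\equiv\one_{vu'}-\tau_{u'}$. So we can choose $\tau_v$ anew to make all edges from $v$ to $N'_v$ good. For $v\in V^*$ put $N'_v=N_v$.

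Finally, for any $u\ne v$, choose disjoint subsets of $N'_u$ and $N'_v$ of size $\Theta(d)$ avoiding $u$ and $v$. By (J2) they are joined by a path of length $2\ell-3$ in $G_6[V^*\setminus\{u,v\}]$. Thus every edge of $G$ is good. A move $w$ has zero degrees and zero total, so
\[
 w=\sum_{uv}w_{uv}(\one_{uv}-\tau_u-\tau_v-\tau).
\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Put $d=n^\gamma$, so that $m=\Theta(nd)$ with high probability.

(i) Parts (i) and (ii) of Condition \ref{cond:main} hold for large $n$ with $b=\max\{b_0,2\ell\}$. For (iii), let $\cB_0$ be the $2\ell$-cycles. We use the inequality of Kim and Vu \cite{KV} in the following form. Consider a multilinear polynomial of bounded degree with nonnegative coefficients in the edge indicators. Let $E_1$ be the largest expectation of its partial derivatives of positive order, and let $E_0$ be the larger of $E_1$ and its mean. Then it is within $\sqrt{E_0E_1}\,(\log n)^{O(1)}$ of its mean, except with negligible probability.

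The number of paths of length $2\ell-1$ between two given vertices has mean $\Theta(d^{2\ell-1}/n)$. For this polynomial $E_1=O(1+d^{2\ell-2}/n)$, which is smaller than the mean by a power of $n$. So every edge lies in $\Theta(d^{2\ell-1}/n)$ cycles. Applying the inequality to the first derivatives shows that any two edges lie in at most $(1+d^{2\ell-2}/n)(\log n)^{O(1)}$ cycles. This gives (iii) for some $c>0$. By Lemma \ref{lem:words}, $\rho(m^a)=0$ for a constant $a$, and Theorem \ref{thm:main} applies.

(ii) The support of a square-free move has even degrees, so it is a union of cycles. The expected number of cycles of length at most $2\ell$ is $O(d^{2\ell})=o(nd)$. Hence the chain can change only $o(m)$ cells, and it reaches only $e^{o(m)}$ states. Each state has probability at most $e^{-c_2m}$ for a constant $c_2>0$. There are at most $(b_0n+1)^n=e^{o(m)}$ fibers, so with probability $1-o(1)$ the fiber of the data has probability at least $e^{-o(m)}$. The reachable states then have conditional probability $o(1)$.
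\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

For evenly spread short moves and typical data, the cell bounds that make the Graver basis necessary in \cite{OHT} cost at most a polynomial amount of time. It is enough that the Graver elements be polynomially long words in the moves used.

The results have several limits. They say nothing about every fiber, or about data drawn from a distant alternative. The proof gives no exponent that could serve as a running length in practice. The critical case $\gamma=1/(2\ell-1)$ is not covered, and we do not know whether the factor $m^{-c}$ in Condition \ref{cond:main} can be replaced by a negative power of $\log m$.

\appendix
\section{Proofs of the deferred lemmas}

\subsection{Proof of Lemma \ref{lem:roots}}

Make each cell a root independently with probability $p$. Call a pod at $e$ with $k$ cells in its tail \emph{usable} if the tail consists of roots and an independent coin of probability $p^{b-k}$ succeeds. This happens with probability $p^b$. For each cell $e$ consider three counts:
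\begin{itemize}
\item $Z_e$, the usable pods at $e$;
\item $Z'_e$, the pods at other cells that have $e$ in the tail and would be usable if $e$ were a root;
\item $Z''_e$, the pods at roots that have $e$ in the tail.
\end{itemize}
We use the following bound \cite[Theorem 2.1]{Jan}. Let $k$ indicators be functions of independent variables, each sharing variables with fewer than $\Delta$ others. Then their sum deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/k\Delta)$.

For our counts $k\le b\kappa D$ and $\Delta=O(Dm^{-c})$. With $s=Dp^b/2$, the exponent has order at least $m^{c/2}/\kappa$. So we may fix an outcome in which, for all $e$,
\[
 Z_e\ge Dp^b/2,\qquad Z'_e\le2b\kappa Dp^{b-1},\qquad Z''_e\le2b\kappa Dp .
\]
Let each $e\notin R$ choose a usable pod uniformly and independently. A root lies in at most $4b\kappa/p$ chosen tails on average. Chernoff's bound gives (i).

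For (ii), visit each root $N$ times. At each visit choose uniformly among its pods whose tails avoid $R$ and all tails chosen at earlier visits. Stop if some root has fewer than $D/2$ such pods. Let $D(e,e')$ be the number of moves of $\cB_0$ through two distinct cells.

At a root $r$, at most $Z''_r\le D/4$ pods have a tail meeting $R$. The number meeting an earlier tail is at most $\sum_eD(r,e)$, summed over the cells used so far. One visit increases this sum by at most $bDm^{-c}$. Until we stop, the conditional means of the increases add up to at most
\[
 \sum_{e\ne r}D(r,e)\,\frac{2N}{D}Z''_e\le4b^2\kappa^2pND\le D/8 .
\]
By Chernoff's bound for adapted sums, the sum exceeds $D/4$ with probability at most $\exp(-m^c/24b)$. So with positive probability the process never stops early. \qed

\subsection{Proof of Lemma \ref{lem:key}}

Let $\cH=\bigoplus_i\cH_i$, where $\cH_i$ is the space of functions of $X_i$ with mean zero. For $v\in\mathbb R^R$ put $\xi(v)=\langle v,Q-\Ex Q\rangle\in\cH$. A site owned by $r$ contributes at least $v_r^2/2\lambda$ to its variance. So Condition \ref{cond:charge} gives
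\begin{equation}\label{eq:norms}
 \|v\|_2^2=O(\lambda^{-19})\|\xi(v)\|_2^2,\qquad \|\xi(v)\|_2^2=O(\lambda^{22})\|v\|_2^2 .
\end{equation}
Let $\cR=\xi(\cZ^\perp)$, and let $\Pi$ be the orthogonal projection of $\cH$ onto $\cR$.

Let $f_j\in\cH^{\otimes j}$ be the symmetric tensor whose component at distinct sites $(i_1,\dots,i_j)$ is $f_{\{i_1,\dots,i_j\}}$ and whose other components vanish. Then $\|f_j\|_2^2=j!\sum_{|U|=j}\|f_U\|_2^2$. We show that $f_j$ lies nearly in $\cR^{\otimes j}$, because of invariance, and that it is nearly orthogonal to $\cR^{\otimes j}$, because $\Ex[f\mid Y]=0$.

Fix $j\ge1$ and a large $J$. Below, $k$ is a constant depending on $J$ that bounds the degrees of all products of shift factors and site indicators used. The symbol $\eta$ denotes any quantity of size $O(m^{C_0}\lambda^{-9J})$, where $C_0$ does not depend on $J$.

\medskip\noindent\emph{Step 1: the linear part.}
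Fix orthonormal bases of the $\cH_i$. Let $U$ be a set of $j-1$ sites, and let $\chi$ be a product of basis elements, one for each site of $U$. Let $g$ be the average of $\chi f$ over $X_U$. It is bounded and almost invariant on the charge system with $U$ removed, and we take all groups in that system. Let $g_1\in\cH$ be its part of degree one. We claim that
\begin{equation}\label{eq:linear}
 \|g_1-\Pi g_1\|_2\le O(\lambda^{-1})\|g^{\le k}\|_2+\eta .
\end{equation}

For each root $r$, reserve half of its sites and build on them a shift factor $L^r$ for $\one_r$. Put $v_r=\Ex[g(L^r-1)]$. The functions $L^r-1$ are orthogonal, so
\begin{equation}\label{eq:v}
 \|v\|_2=O(\lambda^{-9})\|g^{\le k}\|_2 .
\end{equation}
Let $L,L'$ be shift factors for $\one_r$ and $-\one_r$ on disjoint groups. Lemma \ref{lem:shift}(b) with $w=0$ gives
\begin{equation}\label{eq:inverse}
 \Ex[g(L-1)]+\Ex[g(L'-1)]=-\Ex[g(L-1)(L'-1)]+\eta .
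\end{equation}

Now take a site $i\notin U$ and two of its states $s,s'$. Let $w=q_i(s')-q_i(s)$, and build $L_w=\prod_aL_a$ on unreserved sites other than $i$. Write $1\{X_i=s\}/\Pr(X_i=s)=1+\varphi_i$, so that $\varphi_i\in\cH_i$ and $\|\varphi_i\|_2^2\le\lambda$. By Lemma \ref{lem:shift}(b),
\[
 \Ex[g\mid X_i=s']-\Ex[g\mid X_i=s]=\Ex[g(1+\varphi_i)(L_w-1)]+\eta .
\]
Expand $L_w-1$ in products of the $L_a-1$. Compare each linear term with the reserved factor of its root, using \eqref{eq:inverse} once or twice. We obtain
\begin{equation}\label{eq:site}
 \Ex[g\mid X_i=s']-\Ex[g\mid X_i=s]=\langle v,w\rangle+\Ex[g\psi_i]+\Ex[g\varphi_i(L_w-1)]+\eta .
\end{equation}
Here $\psi_i$ is a signed sum of boundedly many products of at least two independent centered shift factors. It has mean zero and norm $O(\lambda^{-18})$, and it depends only on sites owned by roots in $R_i$.

For any choice of the pairs $s,s'$, each $\psi_i$ is therefore orthogonal to all but $O(\lambda^{22})$ of the others. Their Gram matrix has norm $O(\lambda^{-14})$, and so
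\[
 \sum_i\Ex[g\psi_i]^2=O(\lambda^{-14})\|g^{\le k}\|_2^2 .
\]
Every Hoeffding component of $\varphi_i(L_w-1)$ involves the site $i$. Hence
\[
 \sum_i\Ex[g\varphi_i(L_w-1)]^2\le O(\lambda^{-17})\sum_i\sum_{V\ni i,\,|V|\le k}\|g_V\|_2^2=O(\lambda^{-17})\|g^{\le k}\|_2^2 .
\]
Thus \eqref{eq:site} bounds $g_1-\xi(v)$ on the sites outside $U$. On the sites of $U$, $g_1$ vanishes and $\xi(v)$ has norm $O(\|v\|_2)$. With \eqref{eq:v} we get
\[
 \|g_1-\xi(v)\|_2\le O(\lambda^{-7})\|g^{\le k}\|_2+\eta .
\]
In case (I) we have $\xi(v)\in\cR$, and \eqref{eq:linear} follows.

In case (II) we must correct $v$, because the conditioning of $\cZ$ may amplify an error by a large power of $m$. Here $g=h'(Q')$, where $Q'$ is the charge outside $U$, $h'$ is bounded, and $\Ex|h'(Q'+z)-h'(Q')|\approx0$ for $z\in\cZ$. Let $S^w$ denote translation of the argument by $w$, and write $S_r=S^{\one_r}$. Let $\log_J$ be the Taylor polynomial of degree $J$ of the logarithm at $1$. Put
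\[
 \tilde v_r=\Ex\big[(\log_JS_r)h'(Q')\big].
\]
By expanding and applying Lemma \ref{lem:shift}(a), we may replace a product of $l$ operators $S_r-1$ inside an expectation by a product of $l$ independent centered shift factors, with an error $O(\lambda^{-9J})$. The latter product has norm $O(\lambda^{-9l})$. So $\tilde v_r-v_r=\Ex[g\psi^r]+\eta$, where the $\psi^r$ are orthogonal and have norm $O(\lambda^{-18})$. By \eqref{eq:norms},
\[
 \|\xi(\tilde v-v)\|_2\le O(\lambda^{-7})\|g^{\le k}\|_2+\eta .
\]

Let $z\in\cZ$. The formal logarithm turns products into sums. So the Laurent polynomial
\[
 \sum_rz_r\log_JS_r-\log_JS^z
\]
lies in the $(J+1)$st power of the ideal generated by the $S_r-1$. It is a combination of boundedly many terms $S^w\prod_{l=1}^{J+1}(S_{r_l}-1)$, with bounded $w$ and bounded coefficients. Applied to $h'$, each term has expectation $O(\lambda^{-9J})$. The polynomial $\log_JS^z$ is a multiple of $S^z-1$. So by Lemma \ref{lem:shift}(a) and the hypothesis on $h'$, it too contributes $O(\lambda^{-9J})$. Hence $\langle\tilde v,z\rangle=O(\lambda^{-9J})$ for all $z\in\cZ$. As $\cZ$ is well conditioned, $\xi(\tilde v)$ is within $\eta$ of $\cR$. This proves \eqref{eq:linear}.

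\medskip\noindent\emph{Step 2: the part outside $\cR^{\otimes j}$.}
Contracting the last $j-1$ factors of $f_j$ with the basis elements in $\chi$ gives $g_1$. There are polynomially many pairs $(U,\chi)$, and
\[
 \sum_{U,\chi}\|g^{\le k}\|_2^2=O(1)\|f^{\le j+k}\|_2^2 .
\]
Sum the squares of \eqref{eq:linear}, and use the symmetry of $f_j$ to treat each of its $j$ factors in turn. This gives
\begin{equation}\label{eq:outside}
 \|f_j-\Pi^{\otimes j}f_j\|_2\le O(\lambda^{-1})\|f^{\le j+k}\|_2+\eta .
\end{equation}

\medskip\noindent\emph{Step 3: the part inside $\cR^{\otimes j}$.}
For $v\in\cZ^\perp$, the function $e^{\langle v,Q\rangle}$ depends only on $Y$. Therefore
\begin{equation}\label{eq:generating}
 \Ex\Big[f\prod_i\frac{e^{\langle v,q_i(X_i)\rangle}}{\Ex\,e^{\langle v,q_i(X_i)\rangle}}\Big]=0 .
\end{equation}
Near $v=0$, expand the $i$th factor as $1+\sum_{l\ge1}P_{i,l}(v)$. Here $P_{i,l}$ is homogeneous of degree $l$ in $(v_r)_{r\in R_i}$. Its coefficients lie in $\cH_i$ and are bounded in terms of $l$ and $B$.

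Polarization gives linear maps $M_l:\cR^{\otimes l}\to\cH$ with $M_l(\xi(v)^{\otimes l})=\sum_iP_{i,l}(v)$. The map $M_1$ is the inclusion. If $\Theta=\xi^{\otimes l}(\vartheta)$, then by Condition \ref{cond:charge} and \eqref{eq:norms},
\[
 \|M_l\Theta\|_2^2\le O(1)\sum_i\sum_{r_1,\dots,r_l\in R_i}\vartheta_{r_1\dots r_l}^2=O(\lambda^{22})\|\vartheta\|_2^2=O(\lambda^{22-19l})\|\Theta\|_2^2 .
\]
So $M_l$ has norm $O(\lambda^{-8})$ for $2\le l\le j$. The part of degree $j$ of \eqref{eq:generating} says that
\[
 \sum_{s=1}^j\frac1{s!}\sum_{\substack{l_1+\dots+l_s=j\\ l_1,\dots,l_s\ge1}}\big\langle f_s,(M_{l_1}\otimes\dots\otimes M_{l_s})\Theta\big\rangle=0
\]
for $\Theta=\xi(v)^{\otimes j}$. These powers span the symmetric tensors in $\cR^{\otimes j}$, so we may take $\Theta=\Pi^{\otimes j}f_j$. The term with $s=j$ is then $\|\Theta\|_2^2/j!$, and every other term contains some $M_l$ with $l\ge2$. Hence
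\begin{equation}\label{eq:inside}
 \|\Pi^{\otimes j}f_j\|_2=O(\lambda^{-8})\|f^{\le j-1}\|_2 .
\end{equation}

\medskip\noindent\emph{Step 4: iteration.}
We have $\Ex f=0$. Combine \eqref{eq:outside} and \eqref{eq:inside} for all degrees up to $j$, taking $J$ large. For every fixed $j$ and $K$ we find a fixed $j'$ such that
\[
 \|f^{\le j}\|_2\le O(\lambda^{-1})\|f^{\le j'}\|_2+O(m^{-K}).
\]
Now $\lambda$ is at least a fixed positive power of $m$, and $\|f\|_2$ is bounded. A bounded number of iterations therefore gives $\|f^{\le j}\|_2=O(m^{-K})$. \qed

\end{document}
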